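# A short proof of consistency for spectral learning of graph distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailly [1] extended the spectral algorithm for hidden Markov models ([6]) to distributions over labeled graphs, and stated error bounds for the estimated parameters and probabilities. Such bounds are usually derived from perturbation theorems for singular subspaces and pseudo-inverses (see [6], [10]). We give a complete proof which uses neither. A single identity, read off the truncated singular value decomposition, yields both exact recovery and stability. The bounds have explicit constants and contain no power of the rank. We also correct some points in the original statements.

## 1 Introduction

A *Directed Graphical Weighted Model (DGWM)* attaches a matrix to each symbol, and evaluates a graph by contracting these matrices along the edges. The main result of [1] (Propositions 4–6 there) is that a spectral algorithm learns such models. It is exact on the target distribution, and on $N$ samples its errors are of order $\sqrt{\log(1/\delta)/N}$ with probability $1-\delta$.

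The proof sketched in [1] appeals to eigenspace perturbation theory ([12]). For sequences, the proofs in [6] and [10], later adapted in [4], combine Wedin's theorem ([11]) with a perturbation bound for pseudo-inverses. The elementary proof in [5] assumes that the singular subspace is known. For linear systems, [9] recovers the parameters up to an orthogonal matrix, as we do, using an imported perturbation result for low-rank factors.

We do not estimate the singular vectors and the inverse separately. The algorithm uses them through a matrix $\hat L$ satisfying $\hat L\hat X=\hat W^T$, where $\hat X$ is the empirical Hankel matrix and $\hat W$ has orthonormal columns. This identity shows at once that the learned basis is almost a rotation of the target basis (Lemma 3). Apart from textbook linear algebra, the main proof quotes only McDiarmid's inequality.

The identity itself is classical. It underlies Wedin's theorem, and a related direct treatment of empirical singular vectors appears in [7]. The factorization in Section 4 follows [6] and [3], and the concentration argument is that of [6]. Our contribution is the stability step.

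Sections 2 and 3 fix the notation and the model. Section 4 proves exact recovery, and Section 5 proves the bounds. Section 6, which the main proof does not need, treats undirected graphs, and Section 7 concludes. The appendix justifies the corrections to the statements of [1].

## 2 Preliminaries

Let $\mathcal F$ be a finite alphabet. A symbol $x$ has $k$ numbered incoming ports and $k^*$ numbered outgoing ports; $k$ and $k^*$ refer to the symbol at hand. A *DAG* is a finite connected acyclic directed graph labeled by $\mathcal F$, taken up to isomorphism. Each edge runs from an outgoing port to an incoming port, and each port is used once.

A *prefix* $\pi$ (resp. a *suffix* $s$) is defined in the same way, with one incoming (resp. outgoing) port left free. Joining their free ports gives the DAG $\pi[s]$. Attaching prefixes and suffixes to all the ports of a vertex $x$ gives the DAG $(\pi_1,\dots,\pi_{k^*})\,x\,(s_1,\dots,s_k)$. A *generalized* prefix or suffix is any set of prefixes or suffixes.

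We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We use the relations
$$\|CTD\|_F\le\|C\|\,\|T\|_F\,\|D\|,\qquad \|C\otimes D\|=\|C\|\,\|D\|.$$
We also use the max–min formula: the $d$-th singular value of $C$ is the maximum, over $d$-dimensional subspaces, of the minimum of $\|Cw\|$ over their unit vectors $w$.

## 3 Directed Graphical Weighted Model

**Definition 1.** *A DGWM of rank $d$ gives each symbol $x$ a real $d^{k^*}\times d^k$ matrix $\boldsymbol x$. It computes the mapping*
$$r(g)=\sum_{c}\ \prod_{v}\boldsymbol x_v[c_{\rm out}(v),c_{\rm in}(v)].\tag{1}$$
*Here $c$ ranges over the assignments of an index in $\{1,\dots,d\}$ to each edge of $g$. For a vertex $v$, $x_v$ is its label, and $c_{\rm out}(v)$, $c_{\rm in}(v)$ list the indices at its outgoing and incoming ports.*

This is the tensor network form used in [2]. Expanding the layered matrix product of [1] in coordinates gives (1), since its identity matrices and port permutations only carry indices along edges.

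For an invertible $d\times d$ matrix $G$, put $\boldsymbol x^G=G^{\otimes k^*}\boldsymbol x\,(G^{-1})^{\otimes k}$. The following two facts are standard.

**Lemma 1.** *(a) The models $(\boldsymbol x)$ and $(\boldsymbol x^G)$ compute the same mapping. (b) If each $\boldsymbol x_v$ in (1) is replaced by any matrix $T_v$ of the same size, the sum has absolute value at most $\prod_v\|T_v\|_F$.*

*Proof.* (a) Each edge receives $G^{-1}$ at one end and $G$ at the other. Summing over its index gives $G^{-1}G=I$.

(b) Add the vertices one at a time, in topological order. The partial sum is a vector, initially the scalar $1$, with one index for each edge leaving the vertices already added. Adding $v$ permutes its coordinates and multiplies it by $T_v\otimes I$, whose operator norm is at most $\|T_v\|_F$. □

## 4 Spectral Algorithm

Fix a finite family $U$ of generalized prefixes and a finite family $V$ of generalized suffixes.

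**Definition 2.** *The* Hankel matrices *of a mapping $r$ are $X$, indexed by $U\times V$, and $X_x$, indexed by $U^{k^*}\times V^k$:*
$$X[u,v]=\sum_{\pi\in u,\ s\in v}r(\pi[s]),$$
$$X_x[(u_i),(v_j)]=\sum_{\pi_i\in u_i,\ s_j\in v_j}r\big((\pi_1,\dots,\pi_{k^*})\,x\,(s_1,\dots,s_k)\big).$$

> **Algorithm 1** (from [1]).
>
> **Data:** Hankel matrices $X$ and $(X_x)$, and a rank $d$.
>
> **Result:** a DGWM of rank $d$.
>
> 1. Let $W^*\Sigma W^T$ be the singular value decomposition (SVD) of $X$, truncated to the $d$ largest singular values. The columns of $W^*$ and $W$ are the left and right singular vectors.
> 2. Put $L=\Sigma^{-1}W^{*T}$.
> 3. Return the matrices $\boldsymbol x=L^{\otimes k^*}X_xW^{\otimes k}$.

The discarded left singular vectors are orthogonal to the columns of $W^*$. Hence every input $X$ of rank at least $d$ satisfies
$$LX=W^T.\tag{2}$$

**Proposition 1.** *Let $r$ be computed by a DGWM of rank $d$. Suppose that the sums defining $X$ converge absolutely and that $X$ has rank $d$. Then the output $(\boldsymbol x)$ of Algorithm 1 computes $r$, and*
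$$X_x=(XW)^{\otimes k^*}\,\boldsymbol x\,(W^T)^{\otimes k}.\tag{3}$$

*Proof.* Let $(\boldsymbol x_0)$ be a model of rank $d$ computing $r$. Formula (1), with the index at the free port left unsummed, gives each prefix a row vector $\boldsymbol\pi$ and each suffix a column vector $\boldsymbol s$. Let $P$ have rows $\sum_{\pi\in u}\boldsymbol\pi$, and let $Q$ have columns $\sum_{s\in v}\boldsymbol s$. Splitting (1) along the attaching edges gives
$$X=PQ,\qquad X_x=P^{\otimes k^*}\boldsymbol x_0\,Q^{\otimes k}.$$
Put $G=LP$. By (2), $GQ=W^T$, so $QW=G^{-1}$. Thus $\boldsymbol x=\boldsymbol x_0^G$, and the output computes $r$ by Lemma 1(a). Substituting $XW=PG^{-1}$ and $W^T=GQ$ verifies (3).

If some $u$ or $v$ is infinite, we must check that the sums defining $P$ and $Q$ converge absolutely. The matrix $X$ is obtained by summing rows and columns of the matrix $(\boldsymbol\pi\boldsymbol s)$, where $\pi\in\bigcup U$ and $s\in\bigcup V$. Summing cannot increase the rank, so these vectors $\boldsymbol s$ span $\mathbb R^d$. For each of them, $\sum_{\pi\in u}|\boldsymbol\pi\boldsymbol s|<\infty$ by hypothesis. Hence $\sum_{\pi\in u}\|\boldsymbol\pi\|<\infty$. The argument for $Q$ is symmetric. □

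## 5 Consistency

Let $p$ be a probability distribution computed by a DGWM of rank $d$. From now on $X$ and $X_x$ are its Hankel matrices. As in [1], $X$ has finite entries and rank $d$. Let $\lambda>0$ be its $d$-th singular value, and let $a\ge1$ bound the total arities $k+k^*$.

Let $S=(g_1,\dots,g_N)$ be an i.i.d. sample from $p$. Hats denote the Hankel matrices of the empirical distribution and the matrices that Algorithm 1 derives from them. The model $(\hat{\boldsymbol x})$ computes a mapping $r_S$.

Let $Z(g)$ be the vector of all entries of the Hankel matrices of the indicator function of $g$. The parameter $m$ bounds the contribution of one graph:
$$\|Z(g)\|^2\le m\quad\text{whenever }p(g)>0.\tag{4}$$
When these entries are $0$ or $1$, this says that a graph contributes to at most $m$ cells. Unbounded contributions are treated in Appendix 8.2. For $0<\delta<1$, put
$$\varepsilon_N=\sqrt{m/N}\,\Big(1+\sqrt{\log(1/\delta)}\Big).$$

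**Lemma 2.** *With probability at least $1-\delta$, the errors $\|\hat X-X\|_F$ and $\|\hat X_x-X_x\|_F$, for $x\in\mathcal F$, are all at most $\varepsilon_N$.*

*Proof.* Hankel matrices are linear in the mapping, so each error is at most $f=\|\frac1N\sum_iZ(g_i)-\mathbb EZ\|$. By independence $\mathbb Ef^2\le m/N$, so $\mathbb Ef\le\sqrt{m/N}$. The vectors $Z(g)$ have nonnegative entries, so changing one $g_i$ changes $f$ by at most $b=\sqrt{2m}/N$.

McDiarmid's inequality [8] states that a function of $N$ independent variables with this bounded difference property satisfies $\Pr(f>\mathbb Ef+t)\le\exp(-2t^2/(Nb^2))$. Take $t=\sqrt{m\log(1/\delta)/N}$. □

### 5.1 Parameter estimate

**Lemma 3.** *Suppose that $E=\hat X-X$ and all $E_x=\hat X_x-X_x$ have Frobenius norm at most $\varepsilon\le\lambda/(a+1)$. Then there is an orthogonal matrix $R$ such that, for every symbol $x$,*
$$\|\hat{\boldsymbol x}-\boldsymbol x^R\|_F\le\frac{e\,\varepsilon\,(4a\|X_x\|_F+\lambda)}{\lambda^{k^*+1}}.$$

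*Proof.* Put $\eta=\varepsilon/(\lambda-\varepsilon)$, so that $\eta\le1/a$ and $\eta\le2\varepsilon/\lambda$. Unit vectors $w$ in the range of $W$ satisfy $\|\hat Xw\|\ge\lambda-\varepsilon$. By the max–min formula, $\hat L$ is defined and
$$\|\hat L\|\le\frac1{\lambda-\varepsilon}=\frac{1+\eta}{\lambda}.$$

Consider the $d\times d$ matrices $A=\hat LXW$ and $B=W^T\hat W$. By (3),
$$\hat{\boldsymbol x}=A^{\otimes k^*}\boldsymbol x\,B^{\otimes k}+\hat L^{\otimes k^*}E_x\hat W^{\otimes k}.\tag{5}$$
Since $XWW^T=X$, identity (2) for $\hat X$ gives
$$AW^T=\hat W^T-\hat LE,\qquad\text{with }\|\hat LE\|\le\eta.\tag{6}$$

Multiplication by $W^T$ or $\hat W^T$ preserves the length of a row vector. So (6) shows that all singular values of $A$ lie in $[1-\eta,1+\eta]$. Replacing them by $1$ gives an orthogonal matrix $R$ with $\|A-R\|\le\eta$. Multiplying (6) on the right by $W$ gives $\|A-B^T\|\le\eta$, hence $\|B-R^T\|\le2\eta$.

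In the first term of (5), replace each $A$ by $R$ and each $B$ by $R^T$, one factor at a time. Since $\|A\|\le1+\eta$ and $\|B\|\le1$, we obtain
$$\|\hat{\boldsymbol x}-\boldsymbol x^R\|_F\le(1+\eta)^{k^*}\Big((k^*+2k)\,\eta\,\|\boldsymbol x\|_F+\frac{\varepsilon}{\lambda^{k^*}}\Big).$$
To finish, use $(1+\eta)^{k^*}\le e$, $(k^*+2k)\eta\le4a\varepsilon/\lambda$ and $\|\boldsymbol x\|_F\le\|X_x\|_F/\lambda^{k^*}$. □

**Proposition 2.** *Let $N$ be large enough that $\varepsilon_N\le\lambda/(a+1)$. With probability at least $1-\delta$, there is an orthogonal matrix $R$ such that, for every symbol $x$,*
$$\|\hat{\boldsymbol x}-\boldsymbol x^R\|_F\le\Delta_x:=\frac{14\,a\,m\,\big(1+\sqrt{\log(1/\delta)}\big)}{\lambda^{k^*+1}\sqrt N}.$$

*Proof.* Both $\lambda$ and $\|X_x\|_F$ are at most $\|\mathbb EZ\|\le\sqrt m$. Apply Lemmas 2 and 3, and note that $e(4a+1)\le14a$. □

### 5.2 Simple convergence

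**Proposition 3.** *Let $M=\max_x\|\boldsymbol x\|_F$. On the event of Proposition 2, every DAG $g$ with $n$ vertices satisfies*
$$|p(g)-r_S(g)|\le n\Delta(M+\Delta)^{n-1},$$
*where $\Delta$ is the largest $\Delta_x$ over the symbols of $g$. In particular, once $n\Delta\le M$,*
$$|p(g)-r_S(g)|\le39\,a\,n\,M^{n-1}\,\frac{m\,\big(1+\sqrt{\log(1/\delta)}\big)}{\min(\lambda,1)^{\kappa+1}\sqrt N},$$
*where $\kappa$ is the largest outgoing arity in $g$.*

*Proof.* The model $(\boldsymbol x^R)$ computes $p$, by Proposition 1 and Lemma 1(a). Its matrices have Frobenius norm at most $M$, because $R$ is orthogonal. In (1), replace $\boldsymbol x_v^R$ by $\hat{\boldsymbol x}_v$ one vertex at a time. By linearity and Lemma 1(b), each of the $n$ steps changes the value by at most $\Delta(M+\Delta)^{n-1}$. If $n\Delta\le M$, then $(M+\Delta)^{n-1}\le eM^{n-1}$. □

The symbols are treated separately, so $a$ and $Z$ need only account for the symbols of interest. Propositions 1–3 also hold for countable $U,V$ with $\|X\|_F<\infty$. The columns of $P$ and the rows of $Q$ are then square-summable, being linear combinations of those of $X$, and the proofs are unchanged.

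### 5.3 Comparison with the original statements

Propositions 5 and 6 of [1] give the two errors as
$$O\left(\sqrt{\frac{m^3d^{2(k+k^*)+1}k\log(1/\delta)}{N\lambda^{2k+2}}}\right),\tag{A}$$
$$O\left(M^{n}\sqrt{\frac{m^3d^{2k+1}k\log(1/\delta)}{N\lambda^{2k+2}}}\right),\tag{B}$$
where $k$ in (B) is the largest arity in the graph.

The formula for $m$ in [1] involves an undefined set. We have replaced it by (4), the boundedness that the concentration argument cited there requires. For sequences, with ordinary prefixes and with ordinary suffixes of maximal size $\ell$, that formula gives $\ell$, and (4) holds with $2\ell+1$.

If the implied constants may depend on the target and the graph, then (A) and (B) assert the rate $\sqrt{\log(1/\delta)/N}$ for, say, $\delta\le1/2$. Propositions 2 and 3 give this rate, and $R$ can be absorbed into the choice of the SVD of $X$ (Appendix 8.1). Some such choice is necessary, since negating $W^*$ and $W$ multiplies $\boldsymbol x$ by $(-1)^{k+k^*}$.

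As explicit bounds, ours have $m$ in place of $m^{3/2}$ and no power of $d$. They differ in three further places. In each, the printed form is false with an absolute constant (Appendix 8.3).

- In (A), the exponent of $\lambda$ must involve $k^*$ rather than $k$, and $\sqrt k$ becomes $k+k^*$. For $d\ge2$ this last factor is smaller than the printed power of $d$.
- In (B), the constant must depend on $n$ and $M$. Ours is proportional to $n/M$.
- In (B), $\lambda$ is replaced by $\min(\lambda,1)$.

## 6 Undirected Graphical Weighted Model

An undirected model (GWM) gives a symbol with $k$ ports a vector $\boldsymbol x\in(\mathbb C^d)^{\otimes k}$. Orienting the edges only reshapes these vectors into matrices, and changes no factor in (1). So the value does not depend on the orientation, which is Proposition 7 of [1].

Here $U=V$, the matrices $X$ and $\hat X$ are symmetric, and $X_x$ is viewed as a vector. The algorithm of [1] returns $\hat{\boldsymbol x}=\hat L^{\otimes k}\hat X_x$, where $\hat L=\hat\Sigma^{-1/2}\hat W^T$ is formed from the $d$ eigenvalues of $\hat X$ of largest modulus and their eigenvectors. No bound is stated there for this algorithm, but one follows in a similar way.

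**Proposition 4.** *Let $p$ be computed by a GWM of rank $d$, with $X$ of rank $d$. Suppose that $E$ and all $E_x$ have Frobenius norm at most $\varepsilon<\lambda/2$, and put $\eta=\varepsilon/(\lambda-\varepsilon)$. Then some GWM $(\tilde{\boldsymbol x})$ computing $p$ satisfies*
$$\|\hat{\boldsymbol x}-\tilde{\boldsymbol x}\|\le\frac{\varepsilon+\big((1-\eta)^{-k/2}-1\big)\|X_x\|}{(\lambda-\varepsilon)^{k/2}}.$$

*Proof.* As in Proposition 1, $X=PP^T$ and $X_x=P^{\otimes k}\boldsymbol x_0$. As in Lemma 3, $\|\hat L\|^2\le1/(\lambda-\varepsilon)$. We have $\hat LX\hat L^T=I-F$, where $F=\hat LE\hat L^T$ is symmetric and $\|F\|\le\eta<1$.

The binomial series defines a symmetric matrix $J=(I-F)^{-1/2}$ with $\|J-I\|\le(1-\eta)^{-1/2}-1$. Then $G=J\hat LP$ satisfies $GG^T=I$. By the argument of Lemma 1(a), the vectors $\tilde{\boldsymbol x}=G^{\otimes k}\boldsymbol x_0$ compute $p$. Finally,
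$$\hat{\boldsymbol x}-\tilde{\boldsymbol x}=\hat L^{\otimes k}E_x-(J^{\otimes k}-I)\hat L^{\otimes k}X_x,$$
and $\|J^{\otimes k}-I\|\le(1+\|J-I\|)^k-1$. □

## 7 Conclusion

The directed analysis uses $LX=W^T$ twice. On exact data, it shows that the algorithm performs a change of basis. On empirical data, it shows that the learned basis is nearly a rotation of the exact one. Lemma 3 is deterministic and uses the graphs only through (3). It therefore covers sequences and trees, and can be combined with any other concentration inequality.

## 8 Appendix – The form of the statements

Propositions 1–4 do not depend on this appendix.

### 8.1 Absorbing the rotation

Here the constants may depend on the target. Let $\lambda_1,\dots,\lambda_d$ be the diagonal entries of $\Sigma$. In the setting of Lemma 3,
$$B\hat\Sigma^2-\Sigma^2B=W^T(\hat X^T\hat X-X^TX)\hat W=O(\varepsilon).$$
The max–min formula gives $\|\hat\Sigma-\Sigma\|\le\varepsilon$, and we know that $R=B^T+O(\varepsilon)$. Hence $R_{ij}=O(\varepsilon)$ whenever $\lambda_i\ne\lambda_j$.

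Set these entries to zero, and then replace the singular values of each remaining diagonal block by $1$. This gives an orthogonal matrix $R'=R+O(\varepsilon)$ that commutes with $\Sigma$. So $X=(W^*R'^T)\Sigma(WR'^T)^T$ is also an SVD. With this SVD, Algorithm 1 returns exactly $\boldsymbol x^{R'}$, and $\|\hat{\boldsymbol x}-\boldsymbol x^{R'}\|_F=O(\varepsilon)$.

### 8.2 Unbounded contributions

Without (4), the empirical Hankel matrices still converge almost surely, by the strong law of large numbers. Lemma 3 and the proof of Proposition 3 then give $r_S(g)\to p(g)$ for all $g$, almost surely.

For the rate, it suffices that $\mathbb E\|Z\|^2\le m$. The normalized error $\sqrt N(\frac1N\sum_iZ(g_i)-\mathbb EZ)$ then converges in law to a centered Gaussian vector $\Gamma$ with $\mathbb E\|\Gamma\|^2\le m$. Diagonalizing its covariance and applying Jensen's inequality gives $\mathbb E\exp(\|\Gamma\|^2/(4m))\le\sqrt2$. Therefore
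$$\Pr\big(\|\Gamma\|^2\ge4m\log(2/\delta)\big)<\delta.$$
So Lemma 2 and Propositions 2 and 3 hold for all large $N$, with $2\sqrt{\log(2/\delta)}$ in place of $1+\sqrt{\log(1/\delta)}$. We claim no rate when the second moment is infinite.

### 8.3 Why the corrections are needed

**Example 1.** Take a symbol $i$ with a single incoming port, a symbol $t$ with a single outgoing port, and a symbol $y$ with $j$ outgoing ports and no incoming port. Give the two DAGs $i(t)$ and $(i,\dots,i)y$ probabilities $\lambda$ and $1-\lambda$. With $U=\{i\}$ and $V=\{t\}$, we have $d=1$, $m=3$ and $\hat{\boldsymbol y}=(1-\hat\lambda)/\hat\lambda^j$, where $\hat\lambda$ is the frequency of $i(t)$.

By the delta method, $\sqrt N(\hat{\boldsymbol y}-\boldsymbol y)$ is asymptotically normal with standard deviation
$$\big(\lambda+j(1-\lambda)\big)\sqrt{\lambda(1-\lambda)}\;\lambda^{-j-1}.$$
Yet (A) vanishes, since $k=0$. Letting $\lambda\to0$ shows that the exponent must grow with $k^*=j$. At $\lambda=1/2$ the standard deviation is $(j+1)\lambda^{-j-1}/4$, which matches Proposition 2 up to a constant independent of $j$.

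**Example 2.** Take sequences with $2h$ initial symbols, $h$ letters and $h$ terminal symbols. The labels are uniform and independent, and there are $\ell$ letters with probability $(1-q)q^\ell$. Let the only element of $U$ be the set of all prefixes, and that of $V$ the set of all suffixes. Then $d=1$ and $\lambda=1/(1-q)$. The formula for $m$ in [1], read as pattern size times multiplicity, is an absolute constant.

A letter has weight $\theta=q/h$. Its estimate is its frequency among the non-initial vertices of the sample, with asymptotic variance $\theta(1-\theta)/(N\lambda)$.

- For $h=1$ and $q\to1$, the error has order $\lambda^{-1}N^{-1/2}$, whereas (A) gives $\lambda^{-2}N^{-1/2}$. So that reading of $m$ cannot be kept.
- For $q=1/2$, every weight equals $M=1/(2h)$. On a sequence with a large number $n$ of vertices and a single repeated letter, the error has order $nM^n/\sqrt{MN}$. So the constant in (B) must depend on both $n$ and $M$.

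**Example 3.** For a distribution on trees, list each element of $U$ $h$ times. This changes neither the exact nor the empirical output. It multiplies $\lambda$ by $\sqrt h$, and $m$ by at most $h$. For $k\ge3$, expression (B) tends to zero as $h\to\infty$ while the error stays the same. So (B) cannot hold uniformly for large $\lambda$.
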